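# When Does Guiding the Score Guide the Dimension?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trans-dimensional jump diffusions are conditioned at test time by guiding only the score. The insertion rate stays unconditional and is expected to infer the right size from the guided state. We determine when this works for large objects. For every nondecreasing dependence $r_n$ of the deletion rate on the current size, we give explicit necessary and sufficient conditions. Sizes spanning a factor of two can be guided if and only if $r_n/n\to\infty$, and arbitrary size ranges can be guided if and only if $\sum_n 1/r_n<\infty$. The two standard choices, a constant rate and independent deletion, therefore fail for every time schedule and every way of steering the state. A quadratic rate achieves total variation error $O(\log^3 N/N)$ on objects of size at least $N$. For both standard choices we also find, in a solvable example, the exact signal strength at which guidance starts to work.

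## 1 Introduction

Molecules, videos and proteins vary in size, and the appropriate size often depends on the property a user requests. Campbell et al. [1] introduced a diffusion model that inserts components while it denoises them, so that an unconditional model can adapt its output size under test-time guidance.

Their guidance changes the score and nothing else. The argument is that the insertion rate sees the guided state, and will therefore bring the size into line with the condition [1, Section 5.1.1 and Appendix C]. They support this approximation with experiments on small molecules and short videos. We ask for which forward processes it remains correct as objects grow.

The difficulty is that the insertion rate has two sources of evidence about the final size: the values of the existing components, and how many there are at the current time. Guidance acts directly on the first only. A run that happens to insert early looks like the start of a large object, so it inserts faster, which confirms the impression. The deletion process decides which source wins.

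Consider data that consist, with equal probability, of $N$ independent half-normal numbers or $2N$ independent standard normal numbers. Twenty components identify the class with error below $10^{-6}$. Yet with the constant deletion rate of [1], the best probability of obtaining size $N$, over all schedules and all guidance drifts, tends to exactly $2/3$. With a quadratic deletion rate it tends to $1$.

We prove an error bound for score guidance and an obstruction for every method that leaves the insertion rate alone. We then show that the two meet for every nondecreasing deletion profile.

## 2 Background

A datapoint is $X=(n,x)$ with $x\in\mathbb R^{nd}$. It carries a label $Y$ from a finite set and has a density in each dimension. The forward process of [1] follows
$$dx_t=-\tfrac12\beta_tx_t\,dt+\sqrt{\beta_t}\,dw_t$$
and deletes a uniformly chosen component at rate $\lambda_t r_{n_t}$.

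We call $0=r_1<r_2\le r_3\le\cdots$ the *profile*. The molecule model of [1] has $r_n=1$ for $n\ge2$, and deleting components independently gives $r_n=n$. A *schedule* is a pair of bounded nonnegative functions $(\beta_t,\lambda_t)$ on $[0,T]$. We write $\alpha_t=\exp(-\int_0^t\beta)$ and $\Lambda_t=\int_0^t\lambda$, and assume $\Lambda_T>0$.

Let $q_s(n|m)$ be the probability of having $n$ components when $\Lambda_t=s$, starting from $m$. On this clock, the count drops below $n\geq 2$ at time
$$\tau_n^m=\sum_{j=n}^mE_j/r_j,$$
where the $E_j$ are independent standard exponentials. The density of $\tau^m_n$ is $s\mapsto r_nq_s(n|m)$.

The time reversal has drift $-\frac12\beta_tx-\beta_t\nabla_x\log p_t(x|n)$, an insertion kernel $A_t^*$, and insertion rate [1, Propositions 1 and 3]
$$\overleftarrow\lambda^*_t(X)=\lambda_tr_{n+1}\sum_{m\ge n}\frac{q_{\Lambda_t}(n+1|m)}{q_{\Lambda_t}(n|m)}\,\mathbb P(n_0=m\mid X_t=X).\tag{1}$$

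*Score guidance* towards $y$ replaces the score by $\nabla_x\log p_t(x|n,y)$ whenever $p_t(n|y)>0$, and keeps $\overleftarrow\lambda^*_t$ and $A_t^*$. This is the method of [1] with exact networks and an exact guidance term. We start samplers from $p_T$. Starting from the reference law instead changes probabilities by at most $\mathrm{TV}(p_T,p_{\rm ref})$.

## 3 Steering the Dimension Through the State

### 3.1 Labels and Samplers

The insertion rate can respond to a label only if the label is visible in an incomplete object. Let $X^{(n)}$ be a clean datapoint after deletion down to $n$ components. We call the data $(C,\kappa)$*-legible* if every label has probability at least $1/C$, $\mathbb E[\|x_0\|^2\mid Y,n_0]\le Cn_0$, and some classifier $\psi$ satisfies
$$\mathbb P\big(\psi(X^{(n)})\ne Y\mid Y,n_0\big)\le Ce^{-\kappa n}\qquad\text{for all }n\le n_0.$$
The components need not be independent. For example, if labels are separated ranges for the fraction of carbon atoms, Hoeffding's inequality for sampling without replacement provides $\psi$.

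Our negative results allow far more than score guidance. A *steered sampler with corrector strength* $c\ge0$ is any adapted process running from $T$ to $0$ such that:

- the initial count has law $p_T(n)$;
- the count increases by one with intensity $(1+c)\overleftarrow\lambda^*_t(X_t)$, decreases by one with intensity $c\lambda_tr_{n_t}$, and does not otherwise change.

The values $x_t$ may be chosen in any non-anticipating way. Thus $c=0$ already covers every guidance weight, reconstruction guidance [2], Langevin correctors and guided insertion kernels. Taking $c>0$ adds the continuous-time form of the insertion and deletion corrector of [1, 3].

### 3.2 A Schedule for Guidance

Suppose sizes are at most $M$, and fix $s>0$. The *staged schedule* has three forward stages:

1. On $[0,t_1]$ it only deletes, until $\Lambda_{t_1}=s$.
2. On $[t_1,t_2]$ it only adds noise, until $\alpha_{t_2}/(1-\alpha_{t_2})=M^{-3}$.
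3. On $[t_2,T]$ it only deletes, for as long as desired.

In reverse, the sampler creates some noisy components, denoises them under guidance, and then completes the object. Let $\bar q$ be the forward law of $n_{t_1}$, and let $q^y$ be its law given $Y=y$.

**Proposition 1.** *For $(C,\kappa)$-legible data and the staged schedule, the output law $\hat p^y$ of score guidance satisfies*
$$\mathrm{TV}\big(\hat p^y,p_{\rm data}(\cdot|y)\big)\le\frac{\sqrt C}{M}+\sum_n\bar q(n)\min\Big\{1,\;C^2e^{-\kappa n}\frac{\bar q(n)}{q^y(n)}\Big\}+\mathrm{TV}(\bar q,q^y).$$
*The last term can be omitted if the label determines the size.*

Proofs are deferred to Appendix A. The middle term compares the evidence in the values with the evidence in the count. It is small if many components can be created before their number says much about the final size.

### 3.3 An Obstruction for Every Schedule

Let $p^{(n)}(\cdot|m)$ be the density of the values of $X^{(n)}$ given $n_0=m$.

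**Proposition 2.** *Suppose $n_0$ takes two values $2\le N<M$, with probabilities $\pi_N,\pi_M$. Suppose the densities $p^{(n)}(\cdot|M)$ are positive and, for some $z_1\le\dots\le z_N$,*
$$\pi_N\,p^{(n)}(x|N)\le z_n\,\pi_M\,p^{(n)}(x|M)\qquad\text{for all }x\text{ and }n\le N.$$
*Then, under every schedule, every steered sampler outputs size $M$ with probability at least $e^{-(1+c)K}$, where*
$$K=\log(1+z_1)+\sum_{n=2}^N\mathbb E\log\frac{1+z_n\mathsf R_n}{1+z_{n-1}\mathsf R_n},\qquad\mathsf R_n=\frac{q_s(n|N)}{q_s(n|M)}\bigg|_{s=\tau_n^M}.\tag{2}$$

The first component can shift the odds to $z_1$. The influence of each later component is discounted by the likelihood ratio $\mathsf R_n$ of its insertion time. Once the timing is decisive, further components have almost no influence.

### 3.4 Sharp Criteria

Fix a profile and a sequence $M=M_N>N$, and let $N\to\infty$. A sequence of data laws is *admissible* if the $N$th has sizes in $[N,M]$ and all are legible with the same constants. Define
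$$\delta=\sum_{n=N+1}^M\frac1{r_n},\qquad\sigma^2=\sum_{n=2}^N\frac1{r_n^2},\qquad h=\max_{2\le n\le N}\frac n{r_n}.$$
Here $\delta$ is the mean extra time needed to delete the largest object, $\sigma$ is the fluctuation of the time needed to delete the smallest, and $1/h$ is the lowest deletion rate per component.

**Theorem 1.** *(a) The following are equivalent.*

1. *$\delta/\sigma\to0$.*
2. *There are schedules, depending only on $r,N,M$, under which score guidance satisfies $\max_y\mathrm{TV}(\hat p^y,p_{\rm data}(\cdot|y))\to0$ for every admissible sequence.*
3. *For every admissible sequence and every choice of target labels, some schedules and steered samplers with $c=0$ reproduce the conditional size law with total variation error tending to zero.*

*(b) If we restrict to data whose label determines the size, the same equivalence holds with condition 1 replaced by $\delta/h\to0$. In this case condition 3 may allow any bounded $c$.*

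So whenever any steering of the state works for all such data, ordinary score guidance works with a schedule that ignores the data. Evaluating the sums gives the following guidable size ranges.

| Profile $r_n$ | General labels | Label determines size |
|---|---|---|
| $1$ | $M-N=o(\sqrt N)$ | $M-N=o(N)$ |
| $n^\gamma$, $\frac12<\gamma<1$ | $M-N=o(N^\gamma)$ | $M-N=o(N)$ |
| $n$ | $M-N=o(N)$ | $M-N=o(N)$ |
| $n\log n$ | $M=N^{1+o(1)}$ | $M=N^{1+o(1)}$ |
| $n^\gamma$, $\gamma>1$ | every $M$ | every $M$ |

**Corollary 1.** *For either criterion of Theorem 1:*

1. *It holds for $M=2N$ if and only if $r_n/n\to\infty$.*
2. *It holds for every sequence $M$ if and only if $\sum_{n\ge2}1/r_n<\infty$.*

*Moreover, for $r_n=n^2$ a staged schedule achieves error $O(\log^3N/N)$, uniformly in $M$, with a constant depending only on $C$ and $\kappa$.*

## 4 Related Work

The closest work is [1]. Its ablations vary the time dependence of the deletion rate while keeping the profile constant. Theorem 1 shows that for large objects no such tuning can compensate for the profile. Many later models insert or delete components independently [4–7]. Their dynamics for the values differ from ours, but their counts are binomial, as for $r_n=n$. The KL bound of [6] controls the effect of rate errors from above, and does not say when an unconditional rate suffices. Goldszal et al. [8] find empirically that fine-tuning moves molecular size much less when insertions and deletions are drawn from the frozen pretrained model. We know of no earlier guarantee or impossibility theorem for steering size through the state.

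One can instead guide the jumps, by multiplying each jump rate by the ratio of $p_t(y|\cdot)$ after and before the jump. This is Doob's transform, used for discrete models in [9]. It is exact, but it needs likelihood ratios across dimensions, integrated over the inserted component. Analyses of guidance in fixed dimension, such as [10], concern the bias caused by amplifying the guidance term. The bias studied here is present at unit weight.

The idea that a sampler commits to a class once the noised classes become distinguishable comes from work on critical windows [11, 12], and the last step of Proposition 1 is in that spirit. Proposition 2 addresses whether steering can undo such a commitment. Its proof extends the standard entropy dissipation identity to odds that depend on $n$. Finally, $\sum1/r_n<\infty$ is the classical condition for a pure death process to come down from infinity; see [13].

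## 5 An Exactly Solvable Example

A profile that fails Theorem 1 can still succeed when each component is informative enough. We now compute how informative it must be.

Let $f$ be the standard Gaussian density, let $S\subset\mathbb R^d$ have Gaussian mass $e^{-\varepsilon}<1$, and let $f_S=e^\varepsilon f\mathbf 1_S$. Take two equally likely labels. Label 1 has $N$ independent components from $f_S$, and label 2 has $M$ independent components from $f$. Testing whether all components lie in $S$ shows that the data are legible with $\kappa=\varepsilon$.

Fix $\rho>1$ and set $M=\lceil\rho N\rceil$. Let $V_N$ be the supremum over schedules of the probability that score guidance towards label 1 returns size $N$. Define
$$I_\rho(a)=\rho-1-(1-a)\log\frac{\rho-a}{1-a},\qquad\varepsilon_0(\rho)=\inf_{0<a<1}\frac{I_\rho(a)}a,\qquad\varepsilon_1(\rho)=\log\rho-1+\frac1\rho.$$

**Theorem 2.** *For $r_n=1$,*
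$$\lim_{N\to\infty}V_N=\begin{cases}e^\varepsilon/(1+e^\varepsilon)&\text{if }\varepsilon<\varepsilon_0(\rho),\\1&\text{if }\varepsilon>\varepsilon_0(\rho).\end{cases}$$
*For $r_n=n$, $\limsup V_N<1$ if $\varepsilon<\varepsilon_1(\rho)$, and $V_N\to1$ if $\varepsilon>\varepsilon_1(\rho)$.*

*These statements also hold when the supremum includes all steered samplers with $c=0$. Below either threshold, the success probability stays bounded away from one for every fixed $c$.*

The value $e^\varepsilon/(1+e^\varepsilon)$ is the posterior probability of label 1 after seeing one component in $S$. Below the constant-rate threshold, guiding the whole object therefore achieves no more than guiding its first component. Numerically, $\varepsilon_0(2)\approx0.80$ and $\varepsilon_1(2)\approx0.19$. The example in the introduction has $\rho=2$ and $\varepsilon=\log2\approx0.69$.

## 6 Discussion

All profiles give the same unconditional output law when the reversal is exact, but they differ sharply under guidance. A superlinear profile lets the sampler build enough of an object to express the condition before the timing of insertions fixes its size.

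Our results concern exact networks, continuous time and large objects, so they do not conflict with the gains on small molecules in [1]. They cover rates of the form $\lambda_tr_n$, which excludes the video process of [1]. We have not proved the converse in Theorem 1(a) for $c>0$.

The staged schedule inserts its last components without noise, which asks a lot of a learned insertion kernel. If the label remains legible at some noise level, one can apply the results to the noised data and append a final guided denoising stage. The error bounds are preserved.

# Appendix

Section A.1 collects the standard tools. Sections A.2 and A.3 prove the two propositions. Sections A.4 to A.6 prove Theorem 1 and its corollary, and Section A.7 proves Theorem 2.

## A Proofs

### A.1 Notation and Setup

Given $n_0$, the forward count process is independent of the label, the values, the deletion order and the noise. Hence, given $(Y,n_0)$ and $n_t=n$, the state is distributed as $X^{(n)}$ passed through the Gaussian channel at level $\alpha_t$.

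Write $\sigma_n^2=\operatorname{Var}\tau_n^N=\sum_{j=n}^Nr_j^{-2}$. For $2\le n\le N\le m\le M$ we have $\tau_n^m=\tau_n^N+D_m$, where $D_m\ge0$ is independent of $\tau_n^N$ and $\mathbb ED_m\le\delta$. Monotonicity of $r$ and the bound $1/r_j\le h/j$ for $2\le j\le N$ give
$$1/r_j\le h/n\quad(j\ge n),\qquad\sigma_n^2\le2h^2/n.\tag{3}$$
In particular $1/r_2\le\sigma\le h$.

We use three standard facts. In the first two, $W$ is a sum of independent exponentials, each of mean at most $a$, and $v=\operatorname{Var}W$.

**(F1)** The density of $W$ is log-concave, and is therefore bounded by $v^{-1/2}$ [14, Lemma 5.5]. Since it is unimodal, $\mathrm{TV}(W,W+x)\le x/\sqrt v$ for $x\ge0$.

**(F2)** For $x>0$, $\mathbb P(W\ge\mathbb EW+x)\le e^{-x^2/(2v+2ax)}$ and $\mathbb P(W\le\mathbb EW-x)\le e^{-x^2/(2v)}$ [15, Section 2.4].

**(F3)** Suppose a counting process on a finite interval has intensity $\theta_t\mu_t$ under $Q$, with $\mu,\theta,1/\theta$ bounded and predictable. Then there is an equivalent measure $\tilde Q$, with the same initial law, under which its intensity is $\mu_t$. Counting processes that share no jumps with it keep their intensities [16, Chapter VI]. The likelihood formula gives
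$$\mathrm{KL}(\tilde Q\|Q)=\tilde{\mathbb E}\int\mu_t\,\phi(\theta_t)\,dt,\qquad\phi(\theta)=\theta-1-\log\theta.$$

### A.2 Proof of Proposition 1

There is no diffusion on $[t_2,T]$, so the sampler reaches $t_2$ with law $\bar q(n)p_{t_2}(x|n)$. Counts with $q^y(n)=0$ are charged in full by the stated bound. Fix any other $n$.

By convexity of KL and the moment assumption, both $p_{t_2}(\cdot|n)$ and $p_{t_2}(\cdot|n,y)$ have divergence at most $\frac12CM\cdot M^{-3}$ from $\mathcal N(0,(1-\alpha_{t_2})I)$. By Pinsker's inequality they are within $\sqrt C/M$ of each other in total variation. At this cost we replace the first by the second. The guided diffusion is then an exact time reversal [17], and ends at $p_{t_1}(\cdot|n,y)$.

From a state $X$ at time $t_1$, the last stage samples the law of $X_0$ given $X_{t_1}=X$. This is within $\mathbb P(Y\ne y|X)$ of the law of $X_0$ given $X_{t_1}=X$ and $Y=y$. Split according to whether $\psi(X)=y$, and use $p_{t_1}(x|n,y)\le p_{t_1}(x|n)/\mathbb P(y|n)$:
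$$\mathbb E\big[\mathbb P(Y\ne y|X_{t_1})\bigm|n,y\big]\le\mathbb P(\psi\ne y|n,y)+\frac{\mathbb P(\psi=y,\,Y\ne y\,|\,n)}{\mathbb P(y|n)}\le\frac{Ce^{-\kappa n}}{\mathbb P(y|n)}.$$
The last step bounds the numerator by $Ce^{-\kappa n}(1-\mathbb P(y|n))$.

Since $\mathbb P(y|n)\ge q^y(n)/(C\bar q(n))$, the first two terms of the proposition bound the distance from $\hat p^y$ to
$$\nu=\sum_n\bar q(n)\,\mathrm{Law}(X_0\mid n_{t_1}=n,Y=y),$$
where we use $p_{\rm data}(\cdot|y)$ for undefined conditional laws. Replacing $\bar q$ by $q^y$ turns $\nu$ into $p_{\rm data}(\cdot|y)$, which gives the last term. If the label determines the size, then $X_0$ and $n_{t_1}$ are independent given $Y$, so $\nu=p_{\rm data}(\cdot|y)$ already. ∎

### A.3 Proof of Proposition 2

For $s>0$ and $n\le M$, put $u_n=q_s(n|M)>0$, $v_n=q_s(n|N)$, $R_n=v_n/u_n$ and $b_n=r_{n+1}u_{n+1}/u_n$. Set $z_n=z_N$ for $n>N$ and $R_{M+1}=0$.

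**The available rates.** The Gaussian channel preserves the assumed inequality between densities. Thus (1) gives, at every state,
$$\overleftarrow\lambda_t^*(X)=\lambda_tb_n\theta_n(\zeta),\qquad\theta_n(\zeta)=\frac{1+\zeta R_{n+1}}{1+\zeta R_n},$$
with $s=\Lambda_t$ and some $\zeta=\zeta_t(X)\in[0,z_n]$. The function $\theta_n$ is monotone and $\theta_n(0)=1$. Therefore $\phi(\theta_n(\zeta))$ is nondecreasing in $\zeta$.

**An entropy identity.** Define
$$G_z(s)=\sum_nu_n\log(1+z_nR_n),\qquad J_z(s)=\sum_{n<M}u_nb_n\,\phi(\theta_n(z_n)).$$
The forward equation $\dot u_n=r_{n+1}u_{n+1}-r_nu_n$ and its analogue for $v$ give $\dot R_n=b_n(R_{n+1}-R_n)$. Summing by parts,
$$\begin{aligned}\dot G_z&=\sum_{n<M}r_{n+1}u_{n+1}\Big[\log\frac{1+z_nR_n}{1+z_{n+1}R_{n+1}}+\theta_n(z_n)-1\Big]\\&=J_z-\sum_{n=2}^Nr_nu_n\log\frac{1+z_nR_n}{1+z_{n-1}R_n}.\end{aligned}$$
The $n$th term of $G_z$ is at most $\sqrt{z_nu_nv_n}$. Hence $G_z(0+)=0$ and, as $u_1,v_1\to1$, $G_z(\infty)=\log(1+z_1)$. Since $r_nu_n$ is the density of $\tau_n^M$, integration yields
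$$\int_0^\infty J_z(s)\,ds=K.\tag{4}$$

Let $z_0=\pi_N/\pi_M$. Integrating the hypothesis over $x$ shows $z_0\le z_1$. For the constant sequence $z_0$ the identity reads $\dot G_{z_0}=J_{z_0}$. So at $s=\Lambda_T$,
$$\mathrm{KL}(u\,\|\,\pi_Mu+\pi_Nv)=\log(1+z_0)-G_{z_0}(\Lambda_T)=\int_{\Lambda_T}^\infty J_{z_0}\le\int_{\Lambda_T}^\infty J_z.\tag{5}$$

**Change of measure.** Let $Q$ be the law of the sampler, stopped at a time $t_0$ with $\Lambda_{t_0}=s_0>0$. Reweight the initial count to have law $u(\Lambda_T)$. Then use (F3) to remove the factor $\theta$ from the insertion intensity. The required bounds hold because $s$ ranges over a compact subset of $(0,\infty)$. Call the resulting measure $\tilde Q$.

Under $\tilde Q$, the count has insertion intensity $(1+c)\lambda_tb_n$ and deletion intensity $c\lambda_tr_n$, whatever the values do. Its marginals are $u(\Lambda_t)$, because $u$ solves the corresponding finite system of Kolmogorov equations:
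$$(1+c)(b_{n-1}u_{n-1}-b_nu_n)+c(r_{n+1}u_{n+1}-r_nu_n)=-\dot u_n.$$
Here $b_0u_0=0$. By (F3), (4), (5) and the monotonicity of $\phi\circ\theta_n$,
$$\mathrm{KL}(\tilde Q\|Q)\le\int_{\Lambda_T}^\infty J_z+(1+c)\int_{s_0}^{\Lambda_T}J_z\le(1+c)K.$$

The event $\{n_{t_0}=M\}$ has $\tilde Q$-probability $e^{-r_Ms_0}$, which tends to one as $s_0\to0$. Data processing for this event gives $\liminf_{s_0\to0}Q(n_{t_0}=M)\ge e^{-(1+c)K}$. The count is bounded and its deletion intensity is bounded, so it jumps finitely often. Hence $n_{t_0}$ converges to the output size. ∎

We record a consequence for $z_n=e^{\varepsilon n}$. The logarithm in the $n$th term of (2) is then at most $\varepsilon\min\{1,e^{\varepsilon n}\mathsf R_n\}$. Splitting its expectation at $\tau_n^M=x_n$, for any numbers $x_n$, gives
$$K\le\log(1+e^\varepsilon)+\varepsilon\sum_{n=2}^N\Big[\mathbb P(\tau_n^M\le x_n)+e^{\varepsilon n}\,\mathbb P(\tau_n^N>x_n)\Big].\tag{6}$$

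### A.4 Proof of Theorem 1: Sufficiency

Condition 2 clearly implies condition 3. Here we prove that condition 1 implies condition 2.

**Part (a).** Let $2\le k,\ell\le N\le m\le M$. By (F1), $\mathrm{TV}(\tau_\ell^m,\tau_\ell^N)\le\delta/\sigma_\ell$. Couple the two counts to leave level $\ell$ together, except with this probability, and to agree afterwards. This gives
$$\mathrm{TV}\big(q_s(\cdot|m),q_s(\cdot|N)\big)\le\delta/\sigma_\ell+\mathbb P(\tau_\ell^N>s).$$
So $\mathrm{TV}(\bar q,q^y)$ is at most twice the right side.

The set $\{n<k\}$ has $\bar q$-mass at most $\mathbb P(\tau_k^N\le s)$. The set $\{\bar q>2q^y\}$ has $\bar q$-mass at most $2\,\mathrm{TV}(\bar q,q^y)$. Proposition 1 therefore bounds the error by
$$\frac{\sqrt C}M+2C^2e^{-\kappa k}+\mathbb P(\tau_k^N\le s)+6\,\mathbb P(\tau_\ell^N>s)+\frac{6\delta}{\sigma_\ell}.\tag{7}$$

We first choose $\ell$ with $\delta/\sigma_\ell\to0$ and $\sigma_\ell/\sigma\to0$. Fix $\eta\in(0,1)$ and take the least $\ell$ with $\sigma_\ell\le\eta\sigma$, where $\sigma_{N+1}=0$.

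- If $\sigma\to\infty$, minimality gives $\sigma_\ell^2\ge\eta^2\sigma^2-r_2^{-2}$.
- Otherwise $\sum_j r_j^{-2}<\infty$. Then $\ell$ stays bounded, and $\sigma_\ell\ge1/r_\ell$ is bounded below for large $N$.

In both cases $\liminf\sigma_\ell/\sigma>0$, so $\delta/\sigma_\ell\to0$. Letting $\eta\to0$ slowly gives the required $\ell$.

Set $w=\sqrt{\sigma_\ell\sigma}$ and $s=\mathbb E\tau_\ell^N+w$. By Chebyshev's inequality, $|\tau_\ell^N-\mathbb E\tau_\ell^N|\le w$ with probability tending to one. In particular $\mathbb P(\tau_\ell^N>s)\to0$.

For fixed $k$ we have $\liminf\sigma_k/\sigma>0$, so eventually $k<\ell$. The density bound in (F1) gives
$$\mathbb P(\tau_k^N\le s)\le o(1)+\mathbb P(\tau_k^N-\tau_\ell^N\le2w)\le o(1)+\frac{2w}{\sqrt{\sigma_k^2-\sigma_\ell^2}}\to0.$$
Now let $N\to\infty$ and then $k\to\infty$ in (7).

**Part (b).** The quantity $h$ is nondecreasing in $N$. If it is bounded, then $\delta\to0$, so $\delta/\sigma\to0$ and part (a) applies.

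Suppose $h\to\infty$. An index $n^*$ attaining the maximum satisfies $n^*\ge r_2h\to\infty$. Put $k=\lfloor n^*/3\rfloor$. For large $N$,
$$r_j\le r_{n^*}\le4k/h\qquad(j\le3k).\tag{8}$$
Thus $\mathbb E\tau_k^N-\mathbb E\tau_{2k}^N\ge h/4$. Choose $s=\mathbb E\tau_{2k}^N+h/8$. By (3), $\sigma_k=o(h)$, and by assumption $\delta=o(h)$. Hence $\mathbb P(\tau_{2k}^m\le s<\tau_k^m)\to1$ uniformly in $m\in[N,M]$, and so $\bar q([k,2k))\to1$.

We next compare the count laws on this range. Let $U=\sum_{j=2k}^{3k-1}E_j/r_j$. Its density has the form
$$g(x)\propto x^{k-1}\int e^{-x\sum_jr_j\omega_j}\,d\omega,$$
where $\omega$ ranges over the unit simplex. By (8), $|(\log g)'|\le16k/h$ on $[h/16,\infty)$. Also $\mathbb EU\ge h/4$ and $\operatorname{Var}U=o(h^2)$, so $\mathbb P(U<h/8)\to0$. With $\eta=\sqrt{\delta/h}\to0$, Markov's inequality gives $\mathbb P(D_m>\eta h)\le\eta$.

Let $B\subset\{1,\dots,2k-1\}$. Whether the count at time $s$ lies in $B$ is determined by $\tau_{2k}^m=U+\tau_{3k}^N+D_m$ and by $(E_j)_{j<2k}$. So $q_s(B|m)=\mathbb EF(U+D_m)$ for a function $0\le F\le1$ that does not depend on $m$. Write $H=\int_{h/8}^\infty Fg$. Once $\eta\le1/16$, the bound on $(\log g)'$ gives, uniformly in $B$ and $m$,
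$$(1-\eta)e^{-16\eta k}H\le q_s(B|m)\le o(1)+e^{16\eta k}H.$$
Averaging over $m$ yields
$$\bar q(B)\le o(1)+2e^{32\eta k}q^y(B).$$

Take $B=\{n<2k:q^y(n)<e^{-\kappa k/2}\bar q(n)\}$. Then $q^y(B)\le e^{-\kappa k/2}$, so $\bar q(B)\to0$. On $[k,2k)\setminus B$, the minimum in Proposition 1 is at most $C^2e^{-\kappa k/2}$. The error therefore tends to zero. ∎

### A.5 Proof of Theorem 1: Necessity

We show that condition 3 fails whenever condition 1 does.

**Part (b).** Suppose $\delta/h\ge\Delta>0$ along a subsequence. Use the data of Section 5 with sizes $N$ and $M$. Proposition 2 applies with $z_n=e^{\varepsilon n}$.

Take $x_n=\mathbb E\tau_n^N+\delta/2=\mathbb E\tau_n^M-\delta/2$. By (3), all summands of $\tau_n^M$ have mean at most $h/n$, and $\operatorname{Var}\tau_n^M\le(2h^2+h\delta)/n$. By (F2), both probabilities in (6) are at most
$$\exp\Big(-\frac{n\delta^2}{16h^2+8h\delta}\Big)\le e^{-\xi n},\qquad\xi=\frac{\Delta^2}{16+8\Delta}.$$
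For any fixed $\varepsilon\in(0,\xi)$ it follows that
$$K\le\log(1+e^\varepsilon)+\frac{2\varepsilon}{\xi-\varepsilon}.$$
With bounded $c$, every sampler thus outputs size $M$ with probability bounded below. That size has probability zero under label 1.

**Part (a).** Suppose $\delta/\sigma\ge\Delta>0$ along a subsequence. Keep the labels and component laws of Section 5, with $\varepsilon=\log2$. Let the size be $M$ with probability $1/3$ under label 1 and $2/3$ under label 2, and $N$ otherwise. These data are admissible, and Proposition 2 applies with
$$z_n=\frac{2^{n+1}+1}{2^n+2}<2.$$

The function $\Phi_n(R)=\log\frac{1+z_nR}{1+z_{n-1}R}$ is strictly concave, and $\mathbb E\mathsf R_n=1$. Jensen's inequality and telescoping give
$$K\le\log3-\Gamma,\qquad\Gamma=\Phi_2(1)-\mathbb E\Phi_2(\mathsf R_2).$$
It remains to bound $\Gamma$ below.

Since $\mathbb ED_M=\delta$ and $\mathbb ED_M^2\le2\delta^2$, the Paley–Zygmund inequality gives $\mathbb P(D_M\ge\delta/2)\ge1/8$. Independently, $|\tau_2^N-\mathbb E\tau_2^N|\le2\sigma$ with probability at least $3/4$. Let $F(x)$ be $(x-\mathbb E\tau_2^N)/\sigma$ clipped to $[-2,3]$. This function is nondecreasing, so
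$$5\,\mathrm{TV}(\tau_2^M,\tau_2^N)\ge\mathbb E\big[F(\tau_2^N+D_M)-F(\tau_2^N)\big]\ge\tfrac3{32}\min\{1,\Delta/2\}.$$
Hence $\mathbb E(1-\mathsf R_2)_+=\mathrm{TV}(\tau_2^M,\tau_2^N)\ge2\eta$ for some $\eta=\eta(\Delta)>0$. This implies $\mathbb P(\mathsf R_2\le1-\eta)\ge\eta$.

The function $\Phi_2(1)+\Phi_2'(1)(R-1)-\Phi_2(R)$ is nonnegative, does not depend on $N$, and is bounded away from zero on $[0,1-\eta]$. Its expectation at $\mathsf R_2$ is $\Gamma$. Therefore $\Gamma\ge\Gamma_0(\Delta)>0$. Every sampler with $c=0$ outputs size $M$ with probability at least $e^{\Gamma_0}/3$, whereas label 1 requires $1/3$. ∎

### A.6 Proof of Corollary 1

Since $1/r_2\le\sigma\le h$, both criteria hold if $\delta\to0$, and both fail if $\delta/h\not\to0$.

**Statement 1.** Let $M=2N$. If $r_n/n\to\infty$, then $\delta\le N/r_N\to0$. Conversely, suppose $\delta/h\to0$ and put $a_n=n/r_n$. From $\delta\ge N/r_{2N}$ we get $a_{2N},a_{2N+1}\le3\delta$, so $a_n=o(\max_{j\le n/2}a_j)$. The running maximum of $(a_n)$ is therefore eventually constant, and $a_n\to0$.

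**Statement 2.** If the series converges, then $\delta\to0$ for every $M$. If it diverges, we can choose $M$ so that $\delta\ge h$.

**The quadratic profile.** Here $\delta\le1/N$. In (7), take $k=\lceil\log^2N\rceil$, $\ell=2k$, and $s$ midway between $\mathbb E\tau_{2k}^N$ and $\mathbb E\tau_k^N$. These means differ by at least $1/(4k)$. Both variances are of order $k^{-3}$, and all summands have mean at most $k^{-2}$. By (F2), both probabilities in (7) are $e^{-\Omega(k)}$. The last term is $O(k^{3/2}/N)$, which dominates. ∎

### A.7 Proof of Theorem 2

We use $u_n,v_n,R_n$ from Section A.3 and consider the staged schedule. As in Section A.2, up to error $O(1/M)$, the count at time $t_1$ has law $(u+v)/2$, and all components lie in $S$ if $n\le N$. The last stage then outputs size $M$ with probability $1/(1+e^{\varepsilon n}R_n)$. This formula also holds for $n>N$, where $R_n=0$. So for every $s>0$,
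$$1-V_N\le O(1/M)+\frac12\sum_nu_n\frac{1+R_n}{1+e^{\varepsilon n}R_n}.\tag{9}$$
The fraction is at most $e^{-\varepsilon n}+(1+e^{\varepsilon n}R_n)^{-1}$. The sum therefore vanishes if both $n$ and $e^{\varepsilon n}R_n$ tend to infinity in $u$-probability.

**Constant profile, above the threshold.** The count started from $m$ is $\max\{1,m-\mathrm{Poi}(s)\}$. Choose $a\in(0,1)$ with $I_\rho(a)<\varepsilon a$, and set $s=(\rho-a)N$. Under $u$ we have $n/N\to a$ in probability. For $n=aN+o(N)$, Stirling's formula gives $R_n\ge v_n=e^{-NI_\rho(a)+o(N)}$. Thus $e^{\varepsilon n}R_n\to\infty$ and $V_N\to1$.

**Constant profile, below the threshold.** Letting $s\to\infty$ in (9) gives $V_N\ge e^\varepsilon/(1+e^\varepsilon)-O(1/M)$.

For the converse, $I_\rho(a)$ extends to a jointly continuous function of $\rho>1$ and $a\in[0,1]$. The function $I_\rho(a)-\varepsilon a$ is positive on $[0,1]$, since $\varepsilon<\varepsilon_0(\rho)$ and $I_\rho(0)=\rho-1-\log\rho>0$. So there are $\rho'\in(1,\rho)$ and $\eta>0$ with $I_{\rho'}(a)\ge\varepsilon a+\eta$ on $[0,1]$.

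Take $x_n=\rho'N-n$ in (6). Chernoff's bound gives
$$e^{\varepsilon n}\,\mathbb P(\tau_n^N>x_n)=e^{\varepsilon n}\,\mathbb P\big(\mathrm{Poi}(x_n)\le N-n\big)\le e^{\varepsilon n-NI_{\rho'}(n/N)}\le e^{-\eta N}.$$
Also $\mathbb E\tau_n^M-x_n\ge(\rho-\rho')N$ and $\operatorname{Var}\tau_n^M\le M$. By (F2), $\mathbb P(\tau_n^M\le x_n)=e^{-\Omega(N)}$ uniformly in $n$. Hence $K\le\log(1+e^\varepsilon)+o(1)$. By Proposition 2, every steered sampler succeeds with probability at most $1-(1+e^\varepsilon)^{-(1+c)}+o(1)$. For $c=0$ this matches the lower bound.

**Linear profile, above the threshold.** The count started from $m$ is $\max\{1,\mathrm{Bin}(m,e^{-s})\}$. Fix $k$, take $e^{-s}=k/M$, and let $N\to\infty$. Then $u$ converges to the law of $\max\{1,\mathrm{Poi}(k)\}$, and $R_n\to\rho^{-n}e^{k(1-1/\rho)}$ for $n\ge2$.

Now let $k\to\infty$. In probability, $n/k\to1$ and $k^{-1}\log(e^{\varepsilon n}R_n)\to\varepsilon-\varepsilon_1(\rho)>0$. By (9), $V_N\to1$.

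**Linear profile, below the threshold.** Choose $\rho'\in(1,\rho)$ with $\varepsilon_1(\rho')>\varepsilon$, and define $x_n$ by $e^{-x_n}=n/(\rho'N)$. Chernoff's bounds give
$$\mathbb P(\tau_n^N>x_n)=\mathbb P\big(\mathrm{Bin}(N,e^{-x_n})\ge n\big)\le e^{-n\varepsilon_1(\rho')},$$
$$\mathbb P(\tau_n^M\le x_n)=\mathbb P\big(\mathrm{Bin}(M,e^{-x_n})<n\big)\le e^{-n(1-\rho'/\rho)^2/2}.$$
The second uses that the binomial mean is at least $n\rho/\rho'$. By (6), $K$ is bounded uniformly in $N$. Proposition 2 then bounds the failure probability away from zero for every fixed $c$. ∎
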